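\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\bq}{\mathbf q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Observability estimate for the wave equation below the Carleman waiting time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the waiting time in the observability estimates of Fu and Liao can be shortened for real, time-dependent lower order coefficients of size at most $r$ (in $L^\infty$ for the potential, in $W^{1,\infty}$ for the first order terms). The principal part is the flat wave operator in dimension $n\ge2$. We observe in a boundary collar of a smooth convex domain, and assume that the unobserved set touches its circumscribed sphere exactly at the vertices of a simplex, of dimension at least two, which surrounds the centre. For large $r$ we prove the following. (1) If a small ball about the centre is removed from the domain, the best possible gain in time lies between $e^{-Cr}$ and $e^{-r/C}$. (2) If nothing is removed, the gain is polynomial. When all coefficients are measured in $L^\infty$, it is $r^{-2}$ up to a factor $(\log r)^2$. In both cases the waiting time cannot be lowered uniformly in $r$. The counterexamples are smooth solutions carried by a closed polygon of light rays.
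\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 35L05, 35B60

\medskip
\noindent{\bf Key Words}. Observability estimate, waiting time, invisible solution, Carleman estimate.

\section{Introduction}

Let $T>0$, let $\Omega\subset\R^n$ ($n\ge2$) be a smooth bounded domain, and write $Q=(0,T)\times\Omega$. We consider the equation
\begin{equation}\label{eq}
\begin{cases}
w_{tt}-\Delta w=qw+q_1\cdot\nabla w+q_2w_t&\text{in }Q,\\
w=0&\text{on }(0,T)\times\pa\Omega,\\
w(0)=w_0,\quad w_t(0)=w_1&\text{in }\Omega.
\end{cases}
\end{equation}
The coefficients are always real, with $q\in L^\infty(Q)$ and $q_1^1,\dots,q_1^n,q_2\in W^{1,\infty}(Q)$. Their \emph{size} is
\[
\max\big\{|q|_{L^\infty(Q)},\ |q_1^1|_{W^{1,\infty}(Q)},\dots,|q_1^n|_{W^{1,\infty}(Q)},\ |q_2|_{W^{1,\infty}(Q)}\big\}.
\]
For an open set $\omega\subset\Omega$, the observability estimate is
\begin{equation}\label{obs}
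|w_0|^2_{L^2(\Omega)}+|w_1|^2_{H^{-1}(\Omega)}\le\mathcal C\int_0^T\!\!\int_\omega|w|^2dxdt,\qquad\forall (w_0,w_1)\in L^2(\Omega)\times H^{-1}(\Omega).
\end{equation}
It fails if there is an \emph{invisible} solution, that is, a nonzero solution vanishing in $(0,T)\times\omega$. Let $T(r)$ be the infimum of the times $T$ for which \eqref{obs} holds, with some $\mathcal C$, for every choice of coefficients of size at most $r$. Define $T_\infty(r)$ in the same way for coefficients whose $L^\infty$ norms are at most $r$.

When $\omega$ is a collar of a suitable part of the boundary, Carleman estimates bound $T(r)$ independently of $r$. For potentials, Zhang \cite{Z} obtained the time $2\max_{\overline\Omega}|x-x_0|$, with an observation point $x_0\notin\overline\Omega$. Following Shao \cite{S}, Jena \cite{J} allowed smooth first order terms and $x_0\in\overline\Omega$. Fu and Liao \cite{FL} treated the above class of coefficients, variable principal parts, and both positions of $x_0$. Their waiting time is $2\max_{\overline\Omega\setminus\omega}\sqrt d$, for a normalized strictly convex function $d$, and their constant is $C\exp(\exp(Cr))$.

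The classical lower bound on the time comes from single rays, through the geometric control condition \cite{BLR}. It can be strictly smaller than the waiting time. Under that condition, Laurent and L\'eautaud \cite{LL} gave explicit constants for time-independent potentials. For time-dependent coefficients, local uniqueness can fail \cite{AB,GS}. Recently Liao, L\"u, Zhang and Zheng \cite{LLZZ} and Filippas, Laurent and L\'eautaud \cite{FLL} constructed invisible solutions under the geometric control condition. Their solutions vanish for all time on a union of interior balls. They therefore give no information about the waiting time for a boundary collar, where \eqref{obs} does hold for large $T$.

In this paper we estimate the gap between $T(r)$ and the waiting time of \cite{FL} from both sides, for the domains described in Section 2. The gap is positive for every $r$ and tends to zero as $r\to\infty$. It is exponentially small when the observation point is outside the domain (Theorem \ref{t1}), and polynomially small when it is inside (Theorem \ref{t2}).

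The examples are built on finitely many light rays, each of which starts on the preceding one and stays unobserved. A beam along one ray can be switched on inside a much stronger beam along the preceding ray. To close this cycle, a first order term has to amplify one of the beams. If $T$ is $\e$ below the waiting time, the amplification needed is a power of $1/\e$, and this determines the rates.

The arrangement of rays is a $T_N$ configuration in the sense of Tartar (see \cite{Ta,Sz}), with the light cone in place of the rank-one cone. Superposing geometric optics solutions of increasing frequency is the idea of \cite{AB}. For the positive results we use wave packets \cite{CF} and, as in \cite{LL}, treat high and low frequencies separately with explicit constants.

Section 2 states the results and Section 3 contains four lemmas. The invisible solutions are constructed in Section 4. The two theorems are proved in Sections 5 and 6.

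\section{Statement of the main results}

Let $D\subset\R^n$ be a bounded convex domain with $C^\infty$ boundary, and let $\delta>0$. Put
\[
K=\{x\in D:\dist(x,\pa D)\ge\delta\},\qquad\omega=D\setminus K,\qquad R=\max_{x\in K}|x|.
\]
The set $K$ is compact and convex. We assume the following.

\begin{condition}\label{c}
{\rm(i)} The origin is an interior point of $K$.

{\rm(ii)} The set $K\cap\{|x|=R\}$ consists of $m\ge3$ affinely independent points $x_1,\dots,x_m$, and the origin is a convex combination of them with positive coefficients.
\end{condition}

For an example, take a smooth $\psi\ge0$ on the unit sphere which vanishes exactly at the vertices of a regular $n$-simplex. Let $D$ have support function $1-\kappa\psi$ with $\kappa>0$ small, and let $\delta\le1/2$. Thus $D$ can be arbitrarily close to a ball.

The observation point is the origin. With $B_a=\{|x|<a\}$, set
\[
\Omega_0=D,\qquad\Omega_a=D\setminus\overline{B_a}\quad(a>0),\qquad T_a=2\sqrt{R^2-a^2}.
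\]
For small $a>0$, the functions $d=|x|^2-a^2+\kappa$ with $0<\kappa\le a^2$ are admissible in \cite[Theorem 2.1]{FL}. That theorem gives \eqref{obs} in $\Omega_a$ for all $T>T_a$.

\begin{theorem}\label{t1}
Let Condition \ref{c} hold. There is $a_0>0$ such that, for $\Omega=\Omega_a$ with $0<a\le a_0$, the following holds with a constant $C=C(D,\delta,a)$.

{\rm(i)} If $r\ge1$ and $T\ge T_a-e^{-Cr}$, then \eqref{obs} holds with $\mathcal C=\exp(\exp(Cr))$ for all coefficients of size at most $r$.

{\rm(ii)} If $r\ge C$ and $0<T\le T_a-e^{-r/C}$, then there are coefficients in $C^\infty(\overline Q)$, of size at most $r$ and with $|q|\le1$, for which \eqref{eq} has a real smooth invisible solution.

In particular,
\[
e^{-Cr}\le T_a-T(r)\le e^{-r/C},\qquad r\ge C.
\]
\end{theorem}

\begin{remark}
By {\rm(ii)}, no other weight, and no other method, gives a waiting time below $T_a$ that is valid for all coefficients. This applies also to the smaller observation region of \cite[Theorem 2.1]{FL}, which lies in $(0,T)\times\omega$. Part {\rm(i)} is proved for the full cylinder $(0,T)\times\omega$.
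\end{remark}

For $\Omega=D$ the observation point is inside the domain, and the waiting time of \cite[Remark 2.2]{FL} is $T_0=2R$. The geometric control condition holds as soon as $T>\diam K$. No two of the $x_i$ are antipodal, because barycentric coordinates are unique. Hence $\diam K<2R$.

\begin{theorem}\label{t2}
Let Condition \ref{c} hold and let $\Omega=D$. There is $C=C(D,\delta)$ such that, for $r\ge C$,
\begin{equation}\label{in1}
\frac1{Cr^2}\le 2R-T_\infty(r)\le\frac{C(\log r)^2}{r^2},
\end{equation}
\begin{equation}\label{in2}
\frac1{Cr^2}\le 2R-T(r)\le\frac{C\log r}{r}.
\end{equation}
Both upper bounds come from real smooth invisible solutions, with smooth coefficients and $|q|\le1$.
\end{theorem}

\begin{remark}
Estimate \eqref{in1} determines the exponent of $r$. We do not determine the power of the logarithm there, nor the exponent in \eqref{in2}.
\end{remark}

\section{Some preliminaries}

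From now on the time interval is $J=[-T/2,T/2]$, and $Q$ is translated accordingly. It is enough to consider $R\le T\le2R$, $r\ge1$ and real solutions. Write
\[
\pa=(\pa_t,\nabla),\qquad\bq=(q_2,q_1),\qquad\Box=\pa_t^2-\Delta,\qquad\cP=\Box-\bq\cdot\pa-q.
\]
Coefficients of size at most $r$ are extended to $J\times\R^n$ with size at most $Cr$. Other functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ for $L^2$ norms and $K_h$ for the closed $h$-neighborhood of $K$. Positive constants $c,C$ depend only on $D,\delta,a$ and may change from line to line.

Give $H^{-1}(\Omega)$ the norm dual to $\|\nabla\cdot\|$, and put
\[
E_u(t)=\big(\|u(t)\|^2+|u_t(t)|^2_{H^{-1}(\Omega)}\big)^{1/2},\qquad|F|_*=|F|_{L^2(J;H^{-1}(\Omega))}.
\]
The first lemma is standard; compare \cite[Lemmas 3.2 and 3.3]{FL}.

\begin{lemma}\label{energy}
A weak Dirichlet solution of $\cP u=F$ satisfies
\[
E_u(t)\le e^{Cr|t-s|}\big(E_u(s)+C|F|_*\big),\qquad E_u(0)\le e^{Cr}\big(|u|_{L^2(Q)}+|F|_*\big).
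\]
\end{lemma}

\begin{proof}
We have $|\bq\cdot\pa u+qu|_{H^{-1}(\Omega)}\le CrE_u$. Duhamel's formula and Gronwall's inequality give the first bound. Pair the equation with $\psi(t)^2(-\Delta)^{-1}u$, where $\psi$ is a cut-off vanishing at $\pm T/2$. This gives $\int\psi^2E_u^2dt\le Cr^2|u|^2_{L^2(Q)}+C|F|_*^2$, and the second bound follows.
\end{proof}

Next is the usual Carleman estimate at the $L^2$ level. Its dependence on $\e$ matters, so we prove it in Appendix A.

\begin{lemma}\label{carl}
Let $a>0$, $0<\e\le1/2$ and $\tau\ge Cr^2/\e$. Put $\phi=|x|^2-(1-\e)t^2$ and $\Lambda=(\tau^2-\pa_t^2-\Delta)^{-1/2}$. If $v\in L^2$ has compact support in $Q\cap\{\phi>a^2\}$ and $\cP v\in H^{-1}(\R^{1+n})$, then
\[
\|e^{\tau\phi}v\|\le\|\Lambda(e^{\tau\phi}\cP v)\|.
\]
\end{lemma}

Fix a real $g\in C_c^\infty(B_1)$ with $\|g\|=1$. For small $h>0$, put $g_h=h^{-n/2}g(\cdot/h)$ and
\[
\cG v(y,\xi)=(2\pi)^{-n/2}\int e^{-ix\cdot\xi}g_h(x-y)v(x)\,dx,\qquad\theta=\xi/|\xi|.
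\]
By Plancherel's theorem, $\cG$ is an isometry from $L^2(\R^n)$ into $L^2(\R^{2n})$, and
\begin{equation}\label{rule}
\|\cG(\pa_{x_j}v)-i\xi_j\cG v\|\le Ch^{-1}\|v\|.
\end{equation}
Given $t_0\in J$, let $y(t)=y+(t-t_0)\theta$. We say that $(y,\xi)$ \emph{escapes} from time $t_0$ if, for $t_1=T/2$ or for $t_1=-T/2$,
\[
y(t_1)\notin K_{3h},\qquad|y(t)|>a+h\quad\text{for all $t$ between $t_0$ and $t_1$}.
\]
When $a=0$, the second requirement is dropped.

\begin{lemma}\label{packet}
Let $u\in C(J;L^2(\Omega))\cap C^1(J;H^{-1}(\Omega))$ be supported in $J\times K_h$. Suppose that $\cP u=F_0+\dv F_1$ for $|x|>a$ (everywhere if $a=0$), with $F_0,F_1\in L^2$. Put
\[
W(t)=\cG u(t)+i|\xi|^{-1}\cG u_t(t).
\]
Let $\mathcal O$ be the set of $(y,\xi)$ with $|\xi|\ge h^{-3}$ that escape from time $t_0$. Then
\[
|W(t_0)|_{L^2(\mathcal O)}\le e^{Cr}\Big(h\sup_t\|u(t)\|+h\|F_0\|+\|F_1\|\Big).
\]
\end{lemma}

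\begin{proof}
We treat the two values of $t_1$ separately. Put $\beta=q_2-q_1\cdot\theta$, and solve $2A'+\beta(t,y(t))A=0$ with $A(t_0)=1$. Then $|A|+|A'|+|A''|\le e^{Cr}$. Set
\[
\Theta=(t-t_0)|\xi|-x\cdot\xi,\qquad\Psi=(2\pi)^{-n/2}A(t)g_h(x-y(t)),\qquad\Phi=e^{i\Theta}\Psi.
\]
For the transpose $\cP^t\Phi=\Box\Phi+\pa\cdot(\bq\Phi)-q\Phi$ we find
\[
\cP^t\Phi=e^{i\Theta}\big[i|\xi|\big(\beta(t,x)-\beta(t,y(t))\big)\Psi+\cP^t\Psi\big].
\]
Recall that $\bq$ is Lipschitz and $|\xi|\ge h^{-3}$. Hence $|\xi|^{-1}\cP^t\Phi$ is a sum of at most $C$ terms $e^{i\Theta}c(t,y,\xi)k(t,x,y(t))$ with
\[
|c|\le e^{Cr}h,\qquad|k(t,x,y')|\le h^{-n/2}\mathbf 1_{|x-y'|\le h}.
\]
For fixed $t$, the map $(y,\xi)\mapsto(y(t),\xi)$ preserves measure. So Plancherel's theorem bounds the $L^2(\mathcal O)$ norm of $|\xi|^{-1}(u(t),\cP^t\Phi(t))$ by $e^{Cr}h\|u(t)\|$. In the same way, the norm of $|\xi|^{-1}(\cP u(t),\Phi(t))$ is at most $e^{Cr}(h\|F_0(t)\|+\|F_1(t)\|)$.

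Between $t_0$ and $t_1$ the support of $\Phi$ avoids the removed ball. Therefore
\[
\Big[(u_t,\Phi)-(u,\Phi_t+q_2\Phi)\Big]_{t_0}^{t_1}=\int_{t_0}^{t_1}\big[(\cP u,\Phi)-(u,\cP^t\Phi)\big]dt.
\]
The bracket on the left vanishes at $t_1$. At $t_0$, after division by $-i|\xi|$, it equals $W(t_0)$ up to an error of norm at most $Crh^2\|u(t_0)\|$. This proves the lemma.
\end{proof}

Finally we construct the polygon. For $X=(t,x)$ and $X'=(t',x')$, put $\langle X,X'\rangle=x\cdot x'-tt'$ and $f(X)=\langle X,X\rangle$. A vector $\ell\ne0$ is \emph{null} if $f(\ell)=0$. Two non-parallel null vectors are never orthogonal, and their span contains a timelike vector. Distances remain Euclidean.

\begin{lemma}\label{poly}
There are $N\ge4$, $b_0>0$, signs $s_j$ and points $y_j\in\{x_1,\dots,x_m\}$, indexed by $j$ modulo $N$, and continuous functions $p_j(b)\in\R^{1+n}$, $\nu_j(b)>0$ on $[0,b_0]$, with the following property. Put
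\[
X_j=bp_j,\qquad Y_j=\big(s_j\sqrt{R^2-b^2},\,y_j\big),\qquad\ell_j=Y_j-X_j.
\]
Then the $\ell_j$ are null and pairwise non-parallel, and
\[
X_{j+1}=X_j+b\nu_j\ell_j,\qquad X_j+\R\ell_j\subset\{f=b^2\}.
\]
\end{lemma}

\begin{proof}
The $2m$ vectors $(\pm R,x_i)$ are null and pairwise non-parallel, and their convex hull contains $0$. Choose a minimal subfamily $Y_1^0,\dots,Y_N^0$ whose convex hull contains $0$. This fixes $s_j$ and $y_j$. We have $\sum\mu_jY_j^0=0$ with all $\mu_j>0$. By minimality, this is the only linear relation up to a factor. Thus $Y_1^0,\dots,Y_{N-1}^0$ is a basis of the span $\Pi$. The form $\langle\cdot,\cdot\rangle$ is nondegenerate on $\Pi$, since $\Pi$ contains a timelike vector. A plane contains at most two null directions, so $N\ge4$.

Let $A_b(t,x)=(t\sqrt{1-b^2/R^2},x)$, so that $Y_j=A_bY_j^0$. For $(p,\nu)\in\Pi\times\R^N$, define
\[
p_1=A_bp,\qquad p_{j+1}=p_j+\nu_j(Y_j-bp_j)\in A_b\Pi.
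\]
Consider the following $2N-1$ equations in $2N-1$ unknowns:
\begin{equation}\label{sys}
A_b^{-1}(p_{N+1}-p_1)=0,\qquad\langle p_j,Y_j\rangle=b\quad(1\le j<N),\qquad f(p_1)=1.
\end{equation}

At $b=0$, all but the last are linear and homogeneous. The first says that $\nu$ is a multiple of $\mu$, and the next $N-1$ then determine $p$. Their solutions therefore form a line. Take the solution with $\nu=\mu$. The vector $p_2$ is orthogonal to $Y_1^0$ and $Y_2^0$, so it is spacelike or zero. If it were zero, then $p_3=\mu_2Y_2^0$ would be orthogonal to $Y_3^0$, which is impossible. Hence $f(p_1)=f(p_2)>0$. A positive multiple of this solution is thus a nondegenerate solution of \eqref{sys}. The implicit function theorem continues it to small $b$.

We have $f(X_1)=b^2$, $f(Y_j)=b^2$ for all $j$, and $\langle X_j,Y_j\rangle=b^2$ for $j<N$. By induction, the first $N-1$ lines lie in $\{f=b^2\}$. For small $b>0$, the last line contains the three distinct points $X_N,X_1,Y_N$ of this quadric, so it lies in the quadric too. The direction of any such line is null.
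\end{proof}

We decrease $b_0$ so that $b_0\le R/2$ and so that $\overline{B_{b_0}}$ and the spatial parts of the $X_j$ lie in a fixed compact subset of the interior of $K$. We fix $a_0\in(0,b_0)$ smaller than the distance from $0$ to the proper faces of the simplex with vertices $x_1,\dots,x_m$.

\section{Construction of invisible solutions}

\begin{proposition}\label{ex}
Let $0\le a\le a_0$, let $\e>0$ be sufficiently small, and put
\[
b=\sqrt{a^2+\e},\qquad T=2\sqrt{R^2-b^2}-2\e,
\]
so that $T\ge T_a-C\e$. There are real smooth $w\not\equiv0$, $q$ and $\bq$ on $J\times\R^n$ such that $\cP w=0$, $\supp w\subset J\times(\Omega_a\cap\operatorname{int}K)$, and
\[
|q|\le1,\qquad|\bq|\le Cb^{-1}|\log\e|,\qquad|\pa\bq|\le Cb^{-2}|\log\e|.
\]
\end{proposition}

\begin{proof}
Put $h=\e^2$. We use a large integer $k_0$, to be fixed in Step 6, and take $\e$ small in terms of $k_0$. The constants $C,C_\alpha$ depend on neither.

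\medskip
{\bf Step 1. The tubes.} Let $H_j$ be the closed $3h$-neighborhood of the segment
\[
S_j=\{X_j+s\ell_{j-1}:|s|\le Lh\}.
\]
If $Z\in H_{j+1}$, then $Z-X_j=\beta\ell_j+Z'$ with $|Z'|\le3h$ and $cb\le\beta\le Cb$. The vector $Z-X_j-s\ell_{j-1}$ is null for
\[
s=\frac{f(Z-X_j)}{2\langle Z-X_j,\ell_{j-1}\rangle}.
\]
For small $\e$ we have $|s|\le Ch$, with $C$ independent of $L$. Fix $L$ equal to this constant. Then every $Z\in H_{j+1}$ lies on a null half-line starting in $S_j$. Letting $Z$ run through an $h$-dense subset of $H_{j+1}$, we obtain a family $\cF_j$ of at most $C$ half-lines. Their directions differ from that of $\ell_j$ by at most $Ch/b\le C\e^{3/2}$.

For each such half-line $\gamma$, choose orthonormal affine coordinates $(s,y)$, with $y=(\sigma,y')\in\R\times\R^{n-1}$, in which
\[
\gamma=\{s\ge0,\ y=0\},\qquad\Box=2\pa_s\pa_\sigma-\Delta_{y'}.
\]
Put $\varrho_k=(2-1/k)h$ and
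\[
G_{\gamma,k}=\{t\in J,\ s>0,\ |y|<\varrho_k\},\qquad G=\bigcup_\gamma\bigcup_{k\ge k_0}G_{\gamma,k}.
\]
The \emph{cap} of $\gamma$ is the set $\{-2h\le s\le0,\ |y|\le2h\}$. By construction,
\begin{equation}\label{cap}
\text{the cap of }\gamma\in\cF_j\text{ lies in }H_j,\qquad H_j\subset\bigcup_{\gamma'\in\cF_{j-1}}G_{\gamma',k_0}.
\end{equation}

Consider a point $(t,x)=X_j+s\ell_j$ with $s\ge0$ and $|t|\le(T+\e)/2$. Then $1-s\ge c\e$. By convexity, $K$ contains the ball of radius $c\e$ about $x$. Also $|x|\ge b\ge a+c\e$. Every point of $G$ is within $C\e^{3/2}$ of such a point, so
\[
\overline G\subset J\times(\Omega_a\cap\operatorname{int}K).
\]

{\bf Step 2. The amplification.} The lines $X_j+\R\ell_j$ are pairwise non-parallel. After dilation by $1/b$ they depend continuously on $b\in[0,b_0]$. Hence the segment $X_1X_2$ contains a point $Z_*$ at distance at least $4cb$ from the other $N-1$ lines. Let $\zeta$ be a cut-off at scale $b$, equal to $1$ on $B(Z_*,cb)$ and supported in $B(Z_*,2cb)$. Take a smooth $\psi:\R\to[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put
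\[
\varphi(X)=k_0^2(\log h)\,\psi\Big(\frac{\langle X-Z_*,\ell_N\rangle}{c'b\langle\ell_1,\ell_N\rangle}\Big),\qquad\bq_0=2\zeta\,(\varphi_t,-\nabla\varphi),\qquad\cP_0=\Box-\bq_0\cdot\pa.
\]
Choose $c'$ so small that $\zeta=1$ wherever the tubes of $\cF_1$ meet $\supp\pa\varphi$. On the other tubes $\zeta=0$. We have
\begin{equation}\label{q0}
|\pa^\alpha\bq_0|\le C_\alpha k_0^2\,b^{-1-|\alpha|}|\log h|.
\end{equation}

Set $\kappa_1=e^\varphi$ and $\kappa_j=h^{(j-1)k_0^2/N}$ for $2\le j\le N$. Write $\kappa_\gamma=\kappa_j$ when $\gamma\in\cF_j$. Then, for all $j$ modulo $N$,
\begin{equation}\label{kap}
h^{k_0^2}\le\kappa_j\le1,\qquad|\pa^\alpha\kappa_j|\le C_\alpha h^{-|\alpha|}\kappa_j,\qquad\kappa_j=h^{k_0^2/N}\kappa_{j-1}\ \text{ on }H_j.
\end{equation}
Since $\ell_N$ is null, $\Box\varphi=0$ and $\varphi_t^2=|\nabla\varphi|^2$. Therefore
\begin{equation}\label{gauge}
\cP_0(\kappa_\gamma U)=\kappa_\gamma\Box U\quad\text{for $U$ supported in the tube of $\gamma$}.
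\end{equation}

{\bf Step 3. The beams.} Fix $\gamma$ and $k\ge k_0$, and put $\lambda=h^{-k}$. Take $\chi_k(y)$ equal to $1$ for $|y|\le\varrho_k$ and compactly supported in $|y|<\varrho_{k+1}$. Using a mollifier of Gevrey class $2$, we can arrange
\[
|\pa^\alpha\chi_k|\le(C|\alpha|^2k^2/h)^{|\alpha|}.
\]
Let $\pi=\pi_{\gamma,k}$ belong to the unit ball of the space of complex polynomials in $y'$ of degree at most $2$. Define
\[
\mathcal TA=\frac i{2\lambda}\int_0^s\Box A\,ds',\qquad U_{\gamma,k}=\operatorname{Re}\Big(e^{i\lambda\sigma}\sum_{l=0}^{k-1}\mathcal T^l(\chi_k\pi)\Big).
\]
Since $\Box(e^{i\lambda\sigma}A)=e^{i\lambda\sigma}(2i\lambda\pa_sA+\Box A)$, the sum telescopes:
\[
\Box U_{\gamma,k}=\operatorname{Re}\big(e^{i\lambda\sigma}\Box\mathcal T^{k-1}(\chi_k\pi)\big).
\]
Let $|\cdot|_j$ be the largest supremum, over $|s|\le C$, of a derivative of order at most $j$. Then $|\mathcal TA|_j\le Ch^k|A|_{j+2}$. For large $k_0$ we also have $|\chi_k\pi|_j\le Ch^{-kj/4}$ when $j\le3k$. Hence $|\mathcal T^l(\chi_k\pi)|_j\le Ch^{kl/3-kj/4}$ when $j+2l\le3k$. It follows that
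\begin{equation}\label{beam}
|\pa^\alpha U_{\gamma,k}|\le C_\alpha h^{-k|\alpha|},\qquad|\pa^\alpha\Box U_{\gamma,k}|\le C_\alpha h^{k^2/3-k-k|\alpha|}\qquad(|\alpha|\le k).
\end{equation}

Write $\mathbf jU=(U,\pa U)\in\R^{n+2}$. On $G_{\gamma,k}$ we have $U_{\gamma,k}=\operatorname{Re}(e^{i\lambda\sigma}A)$ with $A=\pi-\frac{is}{2\lambda}\Delta\pi$. The components of $\mathbf jU_{\gamma,k}$ are then the real parts of
\[
e^{i\lambda\sigma}\Big(A,\ -\frac i{2\lambda}\Delta\pi,\ i\lambda A,\ \nabla\pi\Big).
\]
At a given point, $A$, $\nabla\pi$ and $\Delta\pi$ can be prescribed independently. Thus, for $X\in G_{\gamma,k}$,
\begin{equation}\label{onto}
\text{the image of the unit ball under }\pi\mapsto\mathbf jU_{\gamma,k}(X)\text{ contains }B(0,ch^k).
\end{equation}

{\bf Step 4. The sum.} Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Put
\[
w=\sum_\gamma\sum_{l\ge k_0}\kappa_\gamma h^{l^2}\chi(s/h)\,U_{\gamma,l}.
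\]
By \eqref{beam}, the series converges in $C^\infty$. By \eqref{cap}, the support of each term in $J\times\R^n$ lies in $G$. For $X\in G$, define
\[
k(X)=\min\{l:X\in G_{\gamma,l}\text{ for some }\gamma\},\qquad M(X)=\max\{\kappa_\gamma(X)h^{l^2}:X\in G_{\gamma,l}\}.
\]
Write $k=k(X)$ and $M=M(X)$. By \eqref{kap}, $M\ge h^{2k^2}$, so the maximum is attained with $l\le2k$. We claim that, on the ball $B(X,h^k)$ and for $|\alpha|\le k/2-2$,
\begin{equation}\label{sum}
|\pa^\alpha w|\le C_\alpha Mh^{-Ck(1+|\alpha|)},\qquad|\pa^\alpha\cP_0w|\le C_\alpha Mh^{k^2/N-Ck(1+|\alpha|)}.
\end{equation}

The terms with $l>2k$ contribute at most $C_\alpha\sum_{l>2k}h^{l^2-lk/2}\le C_\alpha Mh^{k^2}$. There are at most $Ck$ other terms. Suppose that the support of one of them meets the ball. Then $X$ satisfies $|y|<\varrho_{l+2}$ and $s\ge-2h$. Moreover $\kappa_\gamma\le2\kappa_\gamma(X)$ on the ball. There are two cases.

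If $s>0$ at $X$, then $X\in G_{\gamma,l+2}$. Hence $l\ge k-2$ and $\kappa_\gamma(X)h^{l^2}\le Mh^{-4l-4}$. Also $\chi(s/h)=1$ on the ball. Both bounds for this term follow from \eqref{gauge} and \eqref{beam}.

If $s\le0$ at $X$, then $X$ lies in the cap of $\gamma$. By \eqref{cap} and \eqref{kap}, $k=k_0$ and $\kappa_\gamma(X)h^{l^2}\le Mh^{k^2/N}$. The first estimate of \eqref{beam} now suffices. This proves \eqref{sum}.

\medskip
{\bf Step 5. The choice of the polynomials.} We need a lower bound for $|\mathbf jw|$. Choose the $\pi_{\gamma,l}$ at random, independently and uniformly in the unit ball. Given $X\in G$, condition on all of them except one whose indices attain $M(X)$. By \eqref{onto} and \eqref{kap}, the jet at $X$ of that term is a linear function of $\pi$ which covers a ball of radius $cMh^{3k}$. Hence
\begin{equation}\label{prob}
\mathbb P\big(|\mathbf jw(X)|\le\eta M\big)\le C(\eta h^{-3k})^{n+2},\qquad\eta>0.
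\end{equation}

By \eqref{sum}, the Lipschitz constant of $\mathbf jw$ on $B(X,h^k)$ is at most $Mh^{-C_1k}$, for some $C_1$. Put $C_2=(C_1+3)(n+2)+1$. In each set $\{X\in G:k(X)=k\}$, choose a maximal $h^{C_2k}$-separated subset. It has at most $Ch^{-C_2k(n+1)}$ points. By \eqref{prob}, the probability that $|\mathbf jw(X)|\le2M(X)h^{(C_2-C_1)k(X)}$ at some chosen point is at most $C\sum_{k\ge k_0}h^k<1$.

Fix polynomials for which this does not happen. Every $X'\in G$ is within $h^{C_2k}$ of a chosen point $X$ with $k(X)=k(X')=k$. Therefore
\begin{equation}\label{low}
|\mathbf jw(X')|\ge M(X)h^{C_2k}.
\end{equation}
In particular $w\not\equiv0$.

\medskip
{\bf Step 6. The coefficients.} Define
\[
(q,\bq-\bq_0)=\frac{\cP_0w}{|\mathbf jw|^2}\,\mathbf jw\quad\text{in }G,\qquad(q,\bq-\bq_0)=0\quad\text{outside }G.
\]
Then $\cP w=0$. By \eqref{sum} and \eqref{low}, at points where $k\ge2|\alpha|+6$,
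\[
|\pa^\alpha(q,\bq-\bq_0)|\le C_\alpha h^{k^2/N-C_\alpha k}.
\]
Fix $k_0$ so large that the right side is at most $1$ whenever $|\alpha|\le1$, $k\ge k_0$ and $h\le1/2$. Together with \eqref{q0}, this gives the stated bounds.

Finally, $\overline{G_{\gamma,k}}\subset G$ by \eqref{cap}. So $k(X)\to\infty$ as $X$ approaches the boundary of $G$ in $J\times\R^n$. All derivatives of $(q,\bq-\bq_0)$ tend to zero there, and the coefficients are smooth.
\end{proof}

By uniqueness for the Cauchy problem, $w$ has nonzero Cauchy data at every time. It therefore remains invisible on every shorter time interval.

\section{Proof of Theorem \ref{t1}}

Here $a>0$ is fixed and $b\ge a$. Part (ii) is Proposition \ref{ex} with $\e=e^{-cr}$ and $c$ small. We prove part (i) in five steps. Let $T=T_a-\e$ with $\e$ small, let $\cP w=0$, and write $O(w)=|w|_{L^2(J\times\omega)}$.

\medskip
{\bf Step 1. Reduction to data in a thin layer.} Let $\phi$ be as in Lemma \ref{carl}. There is a constant $L$ such that $\phi\le a^2+L\e$ on $\{\pm T/2\}\times K_\e$ and on $J\times\pa B_a$. Let $\chi_K(x)$ be a cut-off at scale $\e$, equal to $1$ near $K$ and supported in $K_\e$. Take a smooth $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put
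\[
\chi_j=\chi\Big(\frac{\phi-a^2}\e-L-j\Big),\qquad U=(J\times\omega)\cup\big(Q\cap\{\phi\ge a^2+(L+3)\e\}\big).
\]
Apply Lemma \ref{carl} to $\chi_K\chi_1w$. The commutator $[\cP,\chi_K\chi_1]$ has order one and is supported in $(J\times\omega)\cup\{\phi\le a^2+(L+2)\e\}$. Hence
\[
|w|_{L^2(U)}\le Cr\e^{-2}\big(e^{-\tau\e}|w|_{L^2(Q)}+e^{C\tau}O(w)\big).
\]
Taking $\tau=Cr^2\e^{-2}$, we get
\begin{equation}\label{U}
|w|_{L^2(U)}\le e^{Cr}\e^4E_w(0)+\exp(Cr^2\e^{-2})\,O(w).
\end{equation}

Put $u=\chi_K(1-\chi_3)w$ and $F=\cP u$. Then
\begin{equation}\label{F}
|w-u|_{L^2(Q)}+|F|_*\le Cr\e^{-3}|w|_{L^2(U)}.
\end{equation}
Only the term of $F$ containing $w_t$ needs comment. The function $v=\chi_K(\pa_t\chi_3)w$ has compact support in $Q$. The Fourier transform gives $|v_t|_*\le C(\|v\|+|\Box v|_{H^{-1}(\R^{1+n})})$. By the equation for $w$, this is bounded by the right side of \eqref{F}.

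The function $u$ is supported in $J\times K_\e$, and its data at $t=0$ are supported in $\{|x|\le a+C\e\}$. We claim that there is $C_1$ such that
\begin{equation}\label{claim}
hE_u(0)\le|F|_*\qquad\text{if }h=e^{-C_1r}\text{ and }\e\le h^8.
\end{equation}
Suppose this is false, and normalize so that $E_u(0)=1$ and $|F|_*\le h$. Put $\eta=c_0r^{-2}$, where $c_0$ is a small constant. In Steps 2--4, $C$ does not depend on $c_0$ or $C_1$.

Since $F$ is supported in $J\times K_\e$, we can write $F=F_0+\dv F_1$ for $|x|>a$, with $\|F_0\|+\|F_1\|\le Ch$. The bound in Lemma \ref{packet} is then at most $e^{Cr}h$. Once $c_0$ is fixed, we choose $C_1$ so that $e^{Cr}h\le\eta^4$ for all $r\ge1$.

\medskip
{\bf Step 2. Comparison with a free wave.} Define $z(t)\in H_0^1(\Omega)$ by $\Delta z=u_t$. We test the data against functions cut off to a layer of width $C\e$ about $\pa B_a$. Poincar\'e's inequality in the layer, and the bound $|\nabla\varphi|_{L^2(\text{layer})}\le C\sqrt\e\,|\varphi|_{H^2}$, give
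\[
|u(0)|_{H^{-1}(\Omega)}+\|z(0)\|\le C\sqrt\e\le Ch^4.
\]
Let $\zeta$ be a cut-off at scale $h$, equal to $1$ for $|x|\le a+h$ and to $0$ for $|x|\ge a+2h$. Since $z(0)$ is harmonic outside the layer,
\[
\|\nabla((1-\zeta)z(0))\|=\|z(0)\nabla\zeta\|\le Ch^3.
\]

Let $\tilde z$ solve $\Box\tilde z=0$ with the Dirichlet condition and with data $(\zeta z(0),u(0))$ at $t=0$. Put
\[
e=\tilde z_t^2+|\nabla\tilde z|^2,\qquad p=-2\tilde z_t\nabla\tilde z.
\]
The energy $\int e\,dx=1+O(h)$ is constant. For $|t|\le\eta$, the function $\tilde z$ is supported in $|x|\le a+2\eta$. Conservation of the $L^2\times H^{-1}$ norm, and Duhamel's formula for $u-\tilde z_t$, give
\begin{equation}\label{free}
\|\tilde z\|+|\tilde z_t|_{H^{-1}(\Omega)}\le Ch^4,\qquad\|u-\tilde z_t\|+\|\nabla(z-\tilde z)\|\le Cr\eta\qquad(|t|\le\eta).
\end{equation}

Define
\[
\widetilde W=\cG\tilde z_t-\theta\cdot\cG\nabla\tilde z,\qquad d\mu_\pm=|\widetilde W(\pm\eta)|^2dy\,d\xi.
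\]
These measures are supported in $a-h\le|y|\le a+3\eta$. By \eqref{rule} and \eqref{free}, $\cG\nabla\tilde z$ is parallel to $\theta$ up to an error of norm $Ch^3$. Since $\tilde z$ is real, the two square terms of $|\widetilde W|^2$ are even in $\xi$ and the cross term is odd. Thus, for a fixed smooth function $\psi$ and a fixed smooth vector field $V$,
\begin{equation}\label{marg}
\begin{aligned}
\int\psi(y)\,d\mu_\pm&=\int\psi\,e(\pm\eta)\,dx+O(h),\\
\int V(y)\cdot\theta\,d\mu_\pm&=\int V\cdot p(\pm\eta)\,dx+O(h).
\end{aligned}
\end{equation}

For $a+h<|y|\le a+3\eta$, the function $g_h(\cdot-y)$ is supported in $\Omega$. On this set we use \eqref{rule} and \eqref{free} again. Where $|\xi|\le h^{-3}$, the norm of $\widetilde W$ is at most $Ch$. Where $|\xi|\ge h^{-3}$, the norm of $\widetilde W-W$ is at most $Cr\eta$, because $u_t=\dv\nabla z$. Lemma \ref{packet} now yields
\begin{equation}\label{esc}
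\mu_\pm\{(y,\xi)\text{ escaping from time }\pm\eta\}\le Cr^2\eta^2.
\end{equation}

{\bf Step 3. The energy leaves the inner boundary.} Put
\[
I(t)=\int(|x|^2-a^2)e\,dx-(n-1)\|\tilde z\|^2.
\]
From $e_t+\dv p=0$ and the Morawetz multiplier $x\cdot\nabla\tilde z+\frac{n-1}2\tilde z$, we obtain
\[
I''=2\int e\,dx+2a\int_{|x|=a}|\pa_\nu\tilde z|^2dS\ge2\int e\,dx\qquad(|t|\le\eta).
\]
Also $I(0)\ge-Ch^8$. Set $\rho(y)=|y|^2-a^2-\eta^2$. By \eqref{marg},
\begin{equation}\label{vir}
\int\rho\,d\mu_++\int\rho\,d\mu_-\ge-Ch.
\end{equation}

For the ray through $y$ at time $\eta$, put $\sigma=y\cdot\theta-\eta$. Then
\begin{equation}\label{ray}
|y(t)|^2=a^2+t^2+\rho(y)+2\sigma(t-\eta).
\end{equation}
Suppose $\rho(y)\ge\eta^3$, and follow the ray in a time direction in which $\sigma(t-\eta)\ge0$. Since $a^2+T^2/4\ge R^2-C\e$ and $h\le\eta^4$, the ray escapes. The same holds at time $-\eta$.

We have $\rho\le C\eta$ on the supports of $\mu_\pm$. So \eqref{esc} gives $\int\max(\rho,0)\,d\mu_\pm\le Cr^2\eta^3$. By \eqref{vir}, the negative part of $\rho$ obeys the same bound. Therefore
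\begin{equation}\label{cheb}
\mu_\pm\{\rho<-\eta^2/4\}\le Cr^2\eta=Cc_0.
\end{equation}

{\bf Step 4. The tangential momentum.} Consider the compact set
\[
\mathcal N=\big\{(y,\theta):|y|=a,\ |\theta|=1,\ y+\tfrac12T_a\theta\in\{x_1,\dots,x_m\}\big\}.
\]
On $\mathcal N$ we have $y\cdot\theta=0$. For fixed $y$, the vertices that occur lie in the hyperplane $x\cdot y=a^2$, so they span a proper face of the simplex. By the choice of $a_0$, this face does not contain $y$. Hence some vector has positive scalar product with all the corresponding $\theta$. We patch these vectors by a partition of unity and project onto the tangent planes of $\pa B_a$. This gives a smooth vector field $V$, tangent to $\pa B_a$, such that $V(y)\cdot\theta\ge1$ in a neighborhood of $\mathcal N$.

Take $(y,\xi)$ in the support of $\mu_+$ with $\rho(y)\ge-\eta^2/4$. Follow its ray backward if $\sigma<-\eta/2$, and forward otherwise. In both cases \eqref{ray} gives
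\[
|y(t)|^2\ge a^2+(t-\eta/2)^2+\eta^2/2.
\]
Thus $|y(t)|>a+h$. In the backward case $|y(-T/2)|^2\ge R^2+c\eta$, and the ray escapes. In the forward case, either the ray escapes or
\[
y(T/2)\in K_{3h},\qquad|y(T/2)|^2\ge R^2-C\eta.
\]
By Condition \ref{c}(ii) and compactness, the latter forces $(y,\theta)$ into the above neighborhood of $\mathcal N$, provided $c_0$ is small. For $\mu_-$, the same argument applies with $\theta$ replaced by $-\theta$.

Combining this with \eqref{marg}, \eqref{esc} and \eqref{cheb}, we get
\[
\int V\cdot p(\eta)\,dx\ge1-Cc_0,\qquad\int V\cdot p(-\eta)\,dx\le-1+Cc_0.
\]
On the other hand, the multiplier $V\cdot\nabla\tilde z$ produces no boundary term, since $V$ is tangent to $\pa B_a$. Hence $|\frac d{dt}\int V\cdot p\,dx|\le C$, and the two integrals differ by at most $C\eta\le Cc_0$. For small $c_0$ this is a contradiction, and \eqref{claim} is proved.

\medskip
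{\bf Step 5. Conclusion.} Apply Lemma \ref{energy} to $w-u$, which has source $-F$. Together with \eqref{U}, \eqref{F} and \eqref{claim}, this gives
\[
E_w(0)\le e^{Cr}\big(|F|_*+|w-u|_{L^2(Q)}\big)\le e^{Cr}\e E_w(0)+\exp(Cr^2\e^{-2})\,O(w)
\]
for all $\e\le e^{-8C_1r}$. Take $\e=e^{-C_2r}$ with $C_2$ large and absorb the first term. Lemma \ref{energy} carries the estimate to the initial time. This proves \eqref{obs} with $\mathcal C=\exp(\exp(Cr))$ for $T=T_a-e^{-C_2r}$, and hence for all larger $T$. \qed

\section{Proof of Theorem \ref{t2}}

Now $a=0$, so $b=\sqrt\e$ in Proposition \ref{ex}. The choices $\e=C(\log r)^2/r^2$ and $\e=C(\log r)/r$, with $C$ large, give the upper bounds in \eqref{in1} and \eqref{in2}.

Since $T(r)\le T_\infty(r)$, it remains to prove the lower bound in \eqref{in1}. Fix coefficients whose $L^\infty$ norms are at most $r_0\ge1$, and let $r\ge1$ be any bound for their size. Let $T=2R-cr_0^{-2}$, with $c$ small. Then $\diam K\le\gamma T$ for a fixed $\gamma<1$. We prove \eqref{obs}.

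\medskip
{\bf Step 1. Reduction to uniqueness.} For small $h$, every $(y,\xi)$ escapes from time $0$, because $T>\diam K+6h$. For real $u$, the cross term in $|W|^2$ is odd in $\xi$. Also $\int|\cG v|^2dy$ is a constant multiple of the convolution of $|\hat v|^2$ with $|\hat g_h|^2$. So Lemma \ref{packet} controls the frequencies above $2h^{-3}$, and
\begin{equation}\label{weak}
\begin{aligned}
E_u(0)\le{}&e^{Cr}\Big(h\sup_t\|u(t)\|+h\|F_0\|+\|F_1\|\Big)\\
&+C_h\big(|u(0)|_{H^{-1}(\R^n)}+|u_t(0)|_{H^{-2}(\R^n)}\big).
\end{aligned}
\end{equation}
Apply this to $u=\chi_Kw$, where $\chi_K=1$ near $K$ and $\supp\chi_K\subset K_h$. Apply Lemma \ref{energy} to $w-u$. If $h$ is small in terms of $r$, the term $h\sup\|u(t)\|$ can be absorbed. We obtain \eqref{obs} up to a compact remainder. By the usual compactness argument, it suffices to show that a solution $w$ vanishing in $J\times\omega$ is zero.

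Such a solution has finite energy. Indeed, let $w^\eta$ be its mollification in $x$ at scale $\eta<h$. By Friedrichs' commutator lemma, $G^\eta=(\Box-\bq\cdot\pa)w^\eta$ is bounded in $L^2$. Moreover,
\[
(\Box-\bq\cdot\pa)\pa_{x_j}w^\eta=(\pa_{x_j}\bq)\cdot\pa w^\eta+\pa_{x_j}G^\eta.
\]
Use \eqref{weak} with $q=0$ for each $\pa_{x_j}w^\eta$, and then the energy estimate for $w^\eta$. This gives $\|\pa w^\eta(0)\|\le e^{Cr}h\|\pa w^\eta(0)\|+C'$, with $C'$ independent of $\eta$. For small $h$ we conclude that $\pa w(0)\in L^2$.

\medskip
{\bf Step 2. The support of $w$.} We use H\"ormander's uniqueness theorem \cite[Theorem 28.3.4]{H} in the following form. Let $w\in H^1_{\rm loc}$ satisfy $|\Box w|\le C(|w|+|\pa w|)$ near a point $X$. Let $\phi$ be smooth, with $|\nabla\phi|>|\phi_t|$ and $\phi''(\ell,\ell)>0$ at $X$ for every null $\ell$. Then the restriction of $\phi$ to $\supp w$ has no local maximum at $X$.

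Take $\phi=|x|^2-\alpha t^2$ with $0<\alpha<1$. A positive maximum on $\supp w$ can only occur where $|t|=T/2$. Letting $\alpha\to1$, we find that on $\supp w\cap\{t=0\}$,
\[
|x|\le\varrho:=\sqrt{R^2-T^2/4}\le\sqrt{cR}/r_0.
\]
Call a unit vector $\theta$ \emph{good} if $x\cdot\theta\le\gamma T/2$ on $K$. At least one of $\theta$ and $-\theta$ is good. For good $\theta$, use $\phi=x\cdot\theta-\gamma|t|+\kappa t^2$ on each half of $J$, and let $\kappa\downarrow0$. This gives
\begin{equation}\label{wedge}
x\cdot\theta\le\gamma|t|+\varrho\qquad\text{on }\supp w.
\end{equation}

{\bf Step 3. An estimate at scale $\varrho$.} Put $L=4/(1-\gamma)$, so that $L\varrho<T/2$ for small $c$. We claim that
\begin{equation}\label{radon}
\|\pa w(0)\|\le C\int_{-L\varrho}^{L\varrho}\|\Box w(t)\|\,dt.
\end{equation}
By scaling we may take $\varrho=1$. The Radon transform $\mathcal Rw(t,s,\theta)=\int_{x\cdot\theta=s}w\,dS$ satisfies $(\pa_t^2-\pa_s^2)\mathcal Rw=\mathcal R\Box w$. For good $\theta$ and $s\ge-2$, it vanishes near $(\pm L,s+L)$, by \eqref{wedge}. Choose $\psi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Integration along characteristics gives
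\[
(\pa_t\mp\pa_s)\mathcal Rw(0,s,\theta)=-\psi(s)\int_0^{\pm L}(\mathcal R\Box w)(t,s\pm t,\theta)\,dt.
\]
These identities determine $\mathcal R(\pa w)(0)$ for good $\theta$. By evenness in $(s,\theta)$, they determine it for all $\theta$. For functions $v$ supported in a fixed ball, $\|v\|$ is equivalent to the norm of $\mathcal Rv$ in $L^2(S^{n-1};H^{(n-1)/2}(\R))$ \cite[Theorem II.5.1]{N}. By finite speed of propagation, all our functions are supported in $|x|\le1+L$. Minkowski's inequality now gives \eqref{radon}.

Finally, Poincar\'e's inequality and the energy estimate give
\[
\|\Box w(t)\|\le Cr_0\|\pa w(t)\|\le Cr_0e^{Cr_0|t|}\|\pa w(0)\|.
\]
Since $r_0\varrho\le\sqrt{cR}$, estimate \eqref{radon} forces $\pa w(0)=0$ when $c$ is small. Hence $w=0$. \qed

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{carl}]
Put $\alpha=1-\e$ and $\psi=|x|^2-\alpha^2t^2$. Then $\Box_\tau:=e^{\tau\phi}\Box e^{-\tau\phi}=S+A$, where
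\[
S=\Box-4\tau^2\psi,\qquad A=4\tau(\alpha t\pa_t+x\cdot\nabla)+2\tau(\alpha+n).
\]
Here $S$ is symmetric, $A$ is antisymmetric, and
\[
[S,A]=8\tau(\alpha\pa_t^2-\Delta)+32\tau^3(|x|^2-\alpha^3t^2).
\]
For real $u\in C_c^\infty$, integration by parts gives
\begin{multline*}
([S,A]u,u)=4\tau(1+\alpha)(Su,u)+4\tau\e\|\pa u\|^2\\
+\tau^3\int\big[32(|x|^2-\alpha^3t^2)+16(1+\alpha)\psi\big]u^2dxdt.
\end{multline*}
The last bracket is at least $48\phi$ where $\phi\ge0$. Also $\|\Box_\tau u\|^2\ge\|Su\|^2+([S,A]u,u)$ and $\|Su\|^2+4\tau(1+\alpha)(Su,u)\ge-16\tau^2\|u\|^2$. Thus, if $\supp u\subset\{\phi\ge a^2/2\}$ and $\tau\ge C$,
\[
\sqrt{\tau\e}\,\|\Lambda^{-1}u\|\le C\|\Box_\tau u\|.
\]

Suppose first that $v$ is smooth, and put $\tilde v=e^{\tau\phi}v$. Take $\chi\in C_c^\infty(\{\phi>a^2/2\})$, equal to $1$ on $Q\cap\{\phi\ge a^2\}$, with bounds uniform in $\e$. Apply the last inequality to $u=\chi\Lambda\tilde v$. In the calculus with large parameter $\tau$, the operator $[\Box_\tau,\chi\Lambda]$ has order $0$, and $\Lambda^{-1}[\chi,\Lambda]$ has order $-1$. Hence
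\[
\sqrt{\tau\e}\,\|\tilde v\|\le C\|\Lambda(e^{\tau\phi}\Box v)\|+C\|\tilde v\|.
\]
By mollification, this holds for the functions $v$ in the lemma.

Finally, write $\bq\cdot\pa v=\pa\cdot(\bq v)-(\pa\cdot\bq)v$. This gives $\|\Lambda(e^{\tau\phi}(\bq\cdot\pa v+qv))\|\le Cr\|\tilde v\|$. The error terms are absorbed when $\tau\e\ge Cr^2$.
\end{proof}

\end{document}
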